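\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Non-Markov transition probabilities from multistate current status data\\ with exposure histories and state-specific acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cross-sectional study records each subject's disease state once, so no transition between two adult ages is ever seen. Transition probabilities are therefore usually obtained by assuming a Markov property or a parametric law for the sojourn times. We show that a recorded exposure history can replace these assumptions. In our accelerated failure time model, the baseline disease process has an arbitrary law, the exposure history is independent of it, and exposure rescales time by an unknown factor that depends on the current state. When the mean time to absorption is finite and the histories have full support, we characterize exactly what the data identify. In particular, one binary exposure identifies the whole law of the process, reversible transitions included, if it accelerates the transient states differently. For estimation, one exposure episode per subject suffices, given a known design density bounded away from zero and rank conditions on the acceleration factors. For progressive processes with bounded entry-time densities, inspected over a bounded age range, the minimax rate in uniform norm on interior sets of ages is $(\log n/n)^{1/5}$ for any fixed number of states. For general transition structures with mixed smoothness $m$, inspected over a range that covers absorption, it is $(\log n/n)^{m/(2m+3)}$. No design with a bounded number of exposure changes per subject improves these rates, and time-fixed covariates permit at best a logarithmic rate.

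\medskip
\noindent{\bf Keywords:} Accelerated failure time model; identifiability; minimax rate; non-Markov process; time-varying covariate; transition probability.
\end{abstract}

\section{Introduction}

Multistate models describe a disease through state occupation probabilities (SOPs) and transition probabilities (TPs). The former give the prevalence of each state at each age. The latter give the prognosis of a subject who is in a given state at a given age. With longitudinal follow-up, TPs can be estimated without a Markov assumption \citep[e.g.,][]{allignol}. With current status data, each subject is inspected once. The SOPs are then regression functions of the observed state on age, whereas a TP concerns the joint law of two states of which at most one is observed.

The literature reflects this difference. \citet{datta06} estimate SOPs nonparametrically, and \citet{datta09} estimate waiting time distributions in Markov models. \citet{anyaso} drop the Markov property in tree-structured models. They condition on a state having ever been visited, which reduces their estimand to a ratio of marginal probabilities. \citet{das} estimate age-specific TPs of periodontal disease (PD) from a cross-sectional study. They place a monotone single index accelerated failure time (AFT) model on the time to tooth loss, and divide that time among the disease states by an independent Dirichlet vector. Their identifiability results concern the regression and variance parameters. They name dependence on sojourn times and reversible transitions as directions left open.

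Their construction prompts three questions: (a) which features of the transitions are determined by the data once the Dirichlet assumption is removed; (b) whether the AFT structure can itself identify the TPs; and (c) how accurately the TPs can then be estimated. We answer them in a model that differs from theirs in three respects. The law of the baseline process is unspecified, each state has its own link function, and covariates may have changed before the inspection. The ages at which a subject started and stopped smoking are an example of such a change, and they can be recorded at the single visit. The idea is that a past exposure advances the disease clock by an amount that depends on the state occupied at that time. The state at inspection therefore carries information on the earlier state.

We obtain three results, all for exposure histories that are independent of the baseline process. \textit{First}, for histories with full support and a finite mean time to absorption, we find everything that the data identify. Merge the transient states that share a link function. The data then identify exactly the links and the joint law of the merged path up to any age and the true state at that age. With a common link this leaves only the SOPs. With distinct links it gives the entire law of the process. \textit{Second}, under rank and smoothness conditions and with a known design density, we estimate TPs at polynomial rates from one exposure episode per subject. The exponents do not depend on the number of states. For progressive diseases, the ages at inspection need not cover the time to absorption. \textit{Finally}, we prove that these rates are optimal among all designs with a bounded number of exposure changes, and that time-fixed covariates allow no polynomial rate.

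Identification through covariates has a long history. \citet{heckman} use regressors to identify dependent competing risks, and \citet{brinch} uses time-varying covariates to identify mixed hazard models. Both observe event times. Closest in spirit is \citet{moffitt}, who uses past covariate values to estimate a parametric Markov transition model from repeated cross-sections. Our time change is a state-dependent form of the AFT model with time-dependent covariates \citep{cox,robins}. Differentiating an output with respect to the durations of a piecewise constant input is a standard device in control theory \citep{hermann}. To our knowledge, the characterization and the minimax rates below are new.

Section~\ref{s:method} presents the model, the identifiability theorem and the rates of estimation. Section~\ref{s:lower} gives the lower bounds, Section~\ref{s:app} specializes the results to PD, and Section~\ref{s:conc} discusses limitations. All proofs are in the Supplement.

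\section{Statistical methodology}\label{s:method}

\subsection{Model and likelihood}

Let the states be $0,1,\ldots,K$, where $K\ge2$ and $K$ is absorbing. We call the other states transient. Let $\cX$ be a finite set of covariate values, called exposure levels, containing a reference level $x_0$. The baseline process $Y=\{Y(y):y\ge0\}$ is the course of disease at the reference level. It starts in state $0$, is right-continuous, and has finitely many jumps on bounded intervals. Its law is otherwise arbitrary. Write $T$ for its absorption time. We call $Y$ \emph{progressive} if it follows $0\to1\to\cdots\to K$, and then denote its entry times by $0=T_0<T_1<\cdots<T_K=T$.

At level $x$, time spent in the transient state $r$ is stretched by an unknown factor $\gamma_r(x)>0$, where $\gamma_r(x_0)=1$. The leading example is the single index model
\[
\gamma_r(x)=\exp\{g_r(x^\top\beta)-g_r(x_0^\top\beta)\}
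\]
with monotone links $g_r$, although our results do not require this form. Put $\gamma_K\equiv1$. Spending a period of length $\delta$ at level $x$ moves the baseline clock from $y$ to the point $\Phi^x_\delta(y)$ defined by
\begin{equation}\label{eq:flow}
\int_y^{\Phi^x_\delta(y)}\gamma_{Y(z)}(x)\,dz=\delta .
\end{equation}
An exposure history $H=((x_1,\delta_1),\ldots,(x_N,\delta_N))$ lists the successive levels and their durations up to the inspection time $\delta_1+\cdots+\delta_N$. The state at inspection is
\[
S=Y(y_H),\qquad y_H=\Phi^{x_N}_{\delta_N}\circ\cdots\circ\Phi^{x_1}_{\delta_1}(0).
\]
We observe $(H_i,S_i)$ for $i=1,\ldots,n$. The latent processes $Y_i$ are independent copies of $Y$ and are independent of the histories. The likelihood is thus proportional to $\prod_i\pi_{S_i}(H_i)$, where $\pi_s(H)=P\{Y(y_H)=s\}$.

For $u\le v$, define
\[
p_r(u)=P\{Y(u)=r\},\qquad Q_{rs}(u,v)=P\{Y(u)=r,\,Y(v)=s\}.
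\]
The TP from state $r$ at age $u$ to state $s$ at age $v$, at the reference level, is $Q_{rs}(u,v)/p_r(u)$.

\subsection{Identifiability of the disease process}

Two models are \emph{observationally equivalent} if they give the same $\pi_s(H)$ for all $s$ and $H$. Since $y_H$ is continuous and nondecreasing in the durations, $\pi_s$ is continuous along sequences of durations converging from above. Equivalence is therefore the same as equality of the laws of the data whenever the histories have full support, meaning that every finite sequence of changing levels occurs with durations of full support.

Place two transient states $r,r'$ in the same class if $\gamma_r=\gamma_{r'}$ on $\cX$, and let $K$ form a class of its own. Let $\bar Y(u)$ denote the class of $Y(u)$.

\begin{theorem}\label{t:ident}
Consider models in which $E(T)<\infty$ and each transient state is visited with positive probability. Two such models are observationally equivalent if and only if they have the same functions $\gamma_0,\ldots,\gamma_{K-1}$ and, for every $v\ge0$, the same law of
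\[
\big(\{\bar Y(u):0\le u\le v\},\ Y(v)\big).
\]
\end{theorem}

\begin{corollary}\label{c:ident}
Among the models of Theorem~\ref{t:ident}, the following hold.
\begin{enumerate}
\item[(a)] If $\gamma_0,\ldots,\gamma_{K-1}$ are distinct functions, the law of $Y$ is identified.
\item[(b)] Among progressive models, the law of $Y$ is identified if $\gamma_{k-1}\ne\gamma_k$ for all $1\le k<K$.
\item[(c)] Suppose that $Y$ is progressive, that $\gamma_{k-1}=\gamma_k$ for some $1\le k<K$, and that $(T_1,\ldots,T_K)$ has a density bounded away from zero on some ball. Then $Q_{kk}(u,v)$ and the corresponding TP are not identified for some $u<v$, even among progressive models.
\item[(d)] Two models in which $\gamma_0=\cdots=\gamma_{K-1}$ are equivalent if and only if they have the same $\gamma_0$ and the same SOPs.
\end{enumerate}
\end{corollary}

Parts (a) and (b) need only two exposure levels, whatever the value of $K$. They impose no smoothness and allow any dependence between sojourn times. Part (a) also allows reversible transitions.

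\subsection{Estimation of state occupation and transition probabilities}

Theorem~\ref{t:ident} uses histories with many changes. For TPs, one episode is enough. Write $\pi_s^x(a,\delta,d)$ for $\pi_s(H)$ when $H=((x_0,a),(x,\delta),(x_0,d))$. Thus $a$ is the age at the start of exposure, $\delta$ its duration, and $d$ the time since it ended. For $s<K$, let
\[
N_s^x(u,v)=\sum_{r<K}\gamma_r(x)\,Q_{rs}(u,v).
\]

\begin{proposition}\label{p:identities}
For all $a,d\ge0$, $x\in\cX$ and $s<K$,
\begin{equation}\label{eq:integral}
\int_0^\infty\pi^x_s(a,\delta,d)\,d\delta=\int_a^\infty N^x_s(y,y+d)\,dy .
\end{equation}
For all $a,t\ge0$, $x\in\cX$ and $s\le K$,
\begin{equation}\label{eq:local}
\frac{\partial}{\partial\delta}\int_0^t\pi^x_s(a,\delta,z)\,dz\,\Big|_{\delta=0+}
=\sum_{r<K}\frac{Q_{rs}(a,a+t)-\ind(r=s)\,p_r(a)}{\gamma_r(x)} .
\end{equation}
\end{proposition}

As $x$ varies, each identity gives a linear system for the $Q_{rs}$. We shall use the following matrices, whose rows are indexed by $x\in\cX$:
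\[
M_0=\big(\gamma_r(x)\big)_{0\le r<K},\qquad
M_1=\big(1/\gamma_r(x)\big)_{0\le r<K},\qquad
M_2=\big(\gamma_{k-1}(x)/\gamma_k(x)-1\big)_{1\le k<K}.
\]
Put $\sigma_{\min}(M)=\inf_{\|z\|=1}\|Mz\|$. Full column rank of these matrices requires at least $K$ exposure levels, including the reference.

In a \emph{one-episode design}, the histories are independent copies of $Z=(X,A,\Delta,D)$, with the coordinates $(x,a,\delta,d)$ above. We assume that $Z$ has a known density $q$ with respect to the product of counting measure in $x$, Lebesgue measure in $a$ and $\delta$, and Lebesgue measure plus a unit mass at zero in $d$. Currently exposed subjects have $D=0$ and formerly exposed subjects have $D>0$. Subjects who were never exposed have $X=x_0$, and their age is split at random into $A+\Delta+D$.

Fix $\tau>0$, $L\ge1$ and an integer $m\ge1$. We consider two classes of models. In both, $1/L\le\gamma_r(x)\le L$.
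\begin{itemize}
\item The \emph{window class} $\cP_{\rm w}(L)$ consists of progressive models. Each $T_k$, $k\ge1$, and each pair $(T_k,T_l)$, $1\le k<l$, has a density bounded by $L$. Moreover, $P(T\le\tau)$, $\sigma_{\min}(M_1)$ and $\sigma_{\min}(M_2)$ are at least $1/L$.
\item The \emph{smoothness class} $\cP_m(L)$ allows any transitions, but requires $T\le\tau$. Each $Q_{rs}$ is continuous on $\{0<u<v\}$, with weak derivatives $|\partial_u^i\partial_v^jQ_{rs}|\le L$ there for $0\le i,j\le m$. Moreover, $\sigma_{\min}(M_0)$ and $\int y\,p_r(y)\,dy$, $r<K$, are at least $1/L$.
\end{itemize}
Let $\cD$ be a compact subset of $\{0<u<v<\tau\}$ with nonempty interior, and put
\[
\|\widehat Q-Q\|_\cD=\max_{r,s}\ \sup_{(u,v)\in\cD}|\widehat Q_{rs}(u,v)-Q_{rs}(u,v)| .
\]
Since $p_r(u)=\sum_sQ_{rs}(u,v)$, an upper bound for this loss also applies to the SOPs, and to the TPs wherever $p_r(u)$ is bounded away from zero.

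\begin{theorem}\label{t:upper}
Consider a one-episode design, with the $\gamma_r$ unknown, and let $q_0>0$.
\begin{enumerate}
\item[(a)] Suppose that $q\ge q_0$ on $\{a+\delta+d\le\tau'\}$ for some $\tau'>\tau$. There is an estimator with
\[
\sup_{\cP_{\rm w}(L)}E\|\widehat Q-Q\|_\cD\le C\,(\log n/n)^{1/5}.
\]
\item[(b)] Suppose that $q\ge q_0$ on $\{a+\delta/L+d\le\tau\}$. For any $m^*\ge1$, there is a single estimator such that, for every $m\le m^*$,
\[
\sup_{\cP_m(L)}E\|\widehat Q-Q\|_\cD\le C\,(\log n/n)^{m/(2m+3)}.
\]
\end{enumerate}
The constants $C$ do not depend on $n\ge2$.
\end{theorem}

Both estimators are built from weighted sample means and least squares problems with at most $K$ unknowns. Part (b) inverts \eqref{eq:integral}. Part (a) is more delicate. A bounded age range does not contain all the durations needed in \eqref{eq:integral}, while \eqref{eq:local} uses only the few subjects with very short episodes. We therefore decompose the target by scale in $u$. Short episodes determine the coarse scales, through $M_1$. Longer episodes determine the fine scales, through $M_2$, because the clock has a kink when the start of an episode coincides with a transition.

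\section{Optimality of the rates}\label{s:lower}

One might hope to gain accuracy from more elaborate histories, or to dispense with histories by using many time-fixed covariate values. The next theorem addresses both possibilities.

\begin{theorem}\label{t:lower}
Fix acceleration factors for which $M_0$, $M_1$ and $M_2$ have full column rank, and suppose that they are known. Let $L$ be sufficiently large. Let $\cP$ be the set of models with these factors in $\cP_m(L)$, or in $\cP_{\rm w}(L)$, in which case put $m=1$. The histories may have any joint law, independent of the latent processes. They may also use any further exposure levels with known factors in $[1/L,L]$.
\begin{enumerate}
\item[(a)] If each history has at most $\nu$ changes of level, then for all large $n$,
\[
\inf_{\widehat Q}\ \sup_{\cP}E\|\widehat Q-Q\|_\cD\ge c\,(\log n/n)^{m/(2m+3)} .
\]
\item[(b)] If no history has a change of level, the same minimax risk is at least $c\,(\log n)^{-2m}$ for all large $n$.
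\end{enumerate}
The constant $c>0$ depends on the design only through $\nu$. Both bounds already hold in the progressive submodel for the TP from state $0$ to state $1$, over a region where $p_0(u)\ge1/2$.
\end{theorem}

Thus both rates in Theorem~\ref{t:upper} are minimax, including their logarithmic factors. The exponent $m/(2m+3)$ is the one for estimating the first derivative of a univariate regression function with $m+1$ derivatives.

\section{Application: the four-state periodontal model}\label{s:app}

In \citet{das}, $K=3$ and the entry times of a tooth are
\[
\exp\{g(x^\top\beta)+b+\epsilon\}\sum_{l\le k}R^{(l)},\qquad k=1,2,3,
\]
where $b$ is a spatial random effect, $\epsilon$ is an error, and $R$ is an independent Dirichlet vector. This is a special case of our model with time-fixed covariates and a common link. By Corollary~\ref{c:ident}(c) and (d), once the baseline law is left unspecified, the data from a tooth position determine its SOPs but not all its TPs. This remains true if exposure histories are recorded. It does not contradict identifiability within the Dirichlet model, but it shows that the distributional assumption is essential there.

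Now allow the three stages to respond differently. Take three exposure levels, such as no, light and heavy smoking, with distinct index values $z=(x-x_0)^\top\beta$, and suppose that $\gamma_r=e^{b_rz}$. A nontrivial linear combination of $K$ exponentials with distinct rates has at most $K-1$ real zeros. Hence $M_0$ and $M_1$ have full rank if $b_0,b_1,b_2$ are distinct, and so does $M_2$ if also $b_0-b_1\ne b_1-b_2$. Theorem~\ref{t:upper}(a) then covers surveys that record smoking intensity and the ages of starting and stopping, subject to its design and density conditions. Most teeth may outlast the oldest age sampled.

Theorem~\ref{t:upper} can be applied to each tooth position separately, with time measured from eruption. This uses only independence between subjects, so the spatial dependence within a mouth may be arbitrary.

\section{Conclusions}\label{s:conc}

When exposure accelerates different disease states differently, a single inspection and an exposure history can identify a multistate process with no model for the dependence between its transitions. Under the conditions of Theorem~\ref{t:upper}, one episode per subject gives the best possible rate for the TPs. This suggests that cross-sectional studies aimed at prognosis should record when exposures began and ended.

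The approach has its own assumptions. Exposure must act through the time change \eqref{eq:flow}, and it must not respond to the disease, as it would if subjects stopped smoking because of symptoms. Histories must be recalled accurately. Our estimators use a known design density, and their constants grow as the rank conditions approach failure. We have not studied their finite-sample behavior. The covariates analyzed by \citet{das} do not include ages of exposure, so we have not reanalyzed their data. Unknown design densities, and optimal rates on a bounded age range under higher smoothness, remain open.

\newpage
\section*{\LARGE Supplementary Materials}
Section~\ref{a:ident} proves the identifiability results, Section~\ref{a:upper} constructs and analyzes the estimators, and Section~\ref{a:lower} proves the lower bounds. Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the member of the model class.

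\appendix

\section{Identifiability of the disease process}\label{a:ident}

\subsection{Proof of Theorem~\ref{t:ident}}

\textbf{Necessity.} Suppose that two models are equivalent. The substitution $y=\Phi^x_\delta(0)$, for which $d\delta=\gamma_{Y(y)}(x)\,dy$, gives
\[
\int_0^\infty\pi_r((x,\delta))\,d\delta=\gamma_r(x)\int_0^\infty p_r(y)\,dy,\qquad r<K.
\]
The last integral is positive and finite. Dividing by the same identity at $x_0$ shows that the models have the same $\gamma_r$.

Call a measurable functional $\xi(y)=\xi(y;Y)$ \emph{observable} if it is bounded, is right-continuous in $y$, vanishes for $y\ge T$, and $E\,\xi(y_H)$ is the same in both models for every $H$. For $s<K$, the functional $\ind\{Y(y)=s\}$ is observable. We claim that if $\xi$ is observable, then so are
\begin{equation}\label{eq:closure}
\xi(y+t)\quad(t\ge0)\qquad\text{and}\qquad \xi(y)/\gamma_{Y(y)}(x)\quad(x\in\cX).
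\end{equation}
For the first, append $(x_0,t)$ to $H$. For the second, put $\Xi(y)=\int_0^\infty\xi(y+t)\,dt$. The integral of $|\xi|$ is at most $T\sup|\xi|$, so Fubini's theorem shows that $E\,\Xi(y_H)$ is the same in both models for every $H$. Appending $(x,\delta)$ to $H$, we see that the expectation of
\[
\frac{\Xi(y_H)-\Xi(\Phi^x_\delta(y_H))}{\delta}=\frac1\delta\int_{y_H}^{\Phi^x_\delta(y_H)}\xi(z)\,dz
\]
is also the same. This variable is bounded by $\sup|\xi|/\min_r\gamma_r(x)$. By right-continuity it tends to $\xi(y_H)/\gamma_{Y(y_H)}(x)$ as $\delta\downarrow0$. Dominated convergence proves the claim.

Apply the two operations in \eqref{eq:closure} alternately, starting from $\ind\{Y(y)=s\}$, and evaluate at a history of length zero. It follows that the models agree on
\[
E\Big[\ind\{Y(v)=s\}\prod_{i=1}^N\frac1{\gamma_{Y(u_i)}(x_i)}\Big],\qquad u_1\le\cdots\le u_N\le v,\quad s<K.
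\]
Repeated times are allowed here, and on $\{Y(v)=s\}$ every $Y(u_i)$ is transient. The vector $(1/\gamma_r(x))_{x\in\cX}$ takes distinct values on distinct transient classes. By interpolation, the indicator of each such class is a polynomial in this vector. Hence the models agree on
\begin{equation}\label{eq:fdd}
P\{\bar Y(u_1)=c_1,\ldots,\bar Y(u_N)=c_N,\ Y(v)=s\}
\end{equation}
for all classes $c_i$ and all $s<K$.

For $s=K$, the probability \eqref{eq:fdd} is zero unless, for some $l\ge0$, the classes $c_1,\ldots,c_l$ are transient and the others equal $\{K\}$. In that case let $B=\{\bar Y(u_i)=c_i,\ i\le l\}$ and $u_{N+1}=v$. Then \eqref{eq:fdd} equals $P(B)-P\{B,\ Y(u_{l+1})\ne K\}$. Both terms are sums of probabilities already determined, except that $P(B)=1$ when $l=0$. Finite-dimensional distributions determine the law of a right-continuous path, so necessity follows.

\medskip
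\noindent\textbf{Sufficiency.} The integrand in \eqref{eq:flow} depends on $Y$ only through $\bar Y$. Thus $\{y_H\le v\}$ is determined by $\{\bar Y(u):u\le v\}$, by the same rule in both models. Put $y^{(N)}=\lceil Ny_H\rceil/N$. Then
\[
P\{Y(y^{(N)})=s\}=\sum_{j\ge0}P\{(j-1)/N<y_H\le j/N,\ Y(j/N)=s\}
\]
is the same in both models. By right-continuity it converges to $\pi_s(H)$ as $N\to\infty$. \qed

\subsection{Proof of Corollary~\ref{c:ident}}

In (a), $\bar Y$ determines $Y$. In (b), $Y(u)$ is the number of jumps of $\bar Y$ on $[0,u]$. In (d), $\bar Y$ records only the absorption time, whose distribution function is $p_K$. The laws in Theorem~\ref{t:ident} then determine, and are determined by, the SOPs.

For (c), we first show that the laws in Theorem~\ref{t:ident} depend only on the two marginal laws of $(T_j)_{j\ne k}$ and $(T_1,\ldots,T_k)$. The path $\bar Y$, the event $\{Y(v)\in\{k-1,k\}\}$, and the events $\{Y(v)=s\}$ for $s\notin\{k-1,k\}$ are functions of $(T_j)_{j\ne k}$. On $\{Y(v)=k-1\}=\{T_{k-1}\le v<T_k\}$, the path up to $v$ is a function of $T_1,\ldots,T_{k-1}$. The case $Y(v)=k$ follows by subtraction.

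Let $b\ge0$ be a smooth function supported inside the given ball and positive at its center $t^*$. Add $\varepsilon\,\partial_k\partial_{k+1}b$ to the density of the entry times. For small $\varepsilon>0$ the result is a density with the same two marginal laws, so the model is equivalent to the original. However, $Q_{kk}(u,v)=P(T_k\le u,\,T_{k+1}>v)$ decreases at $(u,v)=(t_k^*,t^*_{k+1})$, by $\varepsilon$ times the integral of $b$ over the remaining coordinates. The SOP $p_k(u)$ is unchanged. \qed

\subsection{Proof of Proposition~\ref{p:identities}}

We have $\pi_s^x(a,\delta,d)=P\{Y(\Phi^x_\delta(a)+d)=s\}$. The substitution $y=\Phi^x_\delta(a)$ gives
\[
\int_0^\infty\ind\{Y(\Phi^x_\delta(a)+d)=s\}\,d\delta=\int_a^\infty\gamma_{Y(y)}(x)\,\ind\{Y(y+d)=s\}\,dy .
\]
Taking expectations proves \eqref{eq:integral}. The function $y\mapsto\int_0^t\ind\{Y(y+z)=s\}\,dz$ is $1$-Lipschitz, with right derivative $\ind\{Y(y+t)=s\}-\ind\{Y(y)=s\}$. This derivative vanishes when $Y(y)=K$. Since $\Phi^x_\delta(a)=a+\delta/\gamma_{Y(a)}(x)$ for small $\delta$, dominated convergence proves \eqref{eq:local}. \qed

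\section{Estimation of state occupation and transition probabilities}\label{a:upper}

\subsection{Preliminaries}

We may take $n$ large. All final estimates are truncated to $[0,1]$, so it suffices to bound the loss on an event of probability at least $1-C/n$. We use two standard facts.

First, consider independent, identically distributed variables bounded in absolute value by $b$, with second moment at most $\sigma^2$. By Bernstein's inequality, for any fixed $p$ their sample mean is within
\begin{equation}\label{eq:bern}
C_p\{\sigma(\log n/n)^{1/2}+b\log n/n\}
\end{equation}
of its expectation with probability at least $1-n^{-p}$. We apply this simultaneously to polynomially many sample means.

Second, suppose that $\sigma_{\min}(M)\ge1/L$ and $\|\widehat M-M\|\le1/(2L)$. Then the least squares solution $\widehat z$ of $\widehat M\widehat z=\widehat y$ satisfies
\begin{equation}\label{eq:ls}
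\|\widehat z-z\|\le2L\big(\|\widehat y-Mz\|+\|\widehat M-M\|\,\|z\|\big).
\end{equation}
Deleting columns of $M$ does not decrease $\sigma_{\min}(M)$.

Let $\kappa\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\ldots,16$. For part (b), let its moments vanish up to order $m^*$ as well. For a small constant $h_0>0$, put
\[
h_j=2^{-j}h_0,\qquad \kappa_j=h_j^{-1}\kappa(\cdot/h_j),\qquad \psi_0=\kappa_0,\qquad \psi_j=\kappa_j-\kappa_{j-1}\quad(j\ge1).
\]
Then $\psi_j$ is supported in $[-2h_j,2h_j]$ and $|\psi_j^{(i)}|\le C_ih_j^{-1-i}$. For $j\ge1$, it has integral zero and the same vanishing moments as $\kappa$.

\subsection{Proof of Theorem~\ref{t:upper}(a)}

Put $h=(\log n/n)^{1/5}$. Each $Q_{rs}$ is Lipschitz with constant at most $C$. It therefore suffices to achieve error $Ch$ on an $h$-net of $\cD$ and to use the nearest net point elsewhere. Choose $h_0<\tau'-\tau$ such that $u>2h_0$ and $u+(L+3)h_0<v$ on $\cD$. Fix $\omega_0\in C_c^\infty(1/2,1)$ with integral one. Fix also a bounded function $\omega_1$, supported on $[0,1]$, with
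\[
\int z^i\omega_1(z)\,dz=\ind(i=1),\qquad 0\le i\le16.
\]

\medskip
\noindent\textbf{Step 1: the acceleration factors and the marginal laws.}
For $1\le k\le K$ and $\delta\le h$, the set $\{a\in[0,\tau]:a<T_k\le\Phi^x_\delta(a)\}$ has length at most $L\delta$. Its length is exactly $\delta\,\ind(T_k\le\tau)/\gamma_{k-1}(x)$, unless $T_k\in(\tau,\tau+Lh]$, or $T_k\le\tau$ and $T_k-T_{k-1}\le Lh$. These exceptions have probability at most $Ch$. By the first two moment conditions on $\omega_1$, the variable
\[
\ind(X=x,\ D=0,\ A\le\tau,\ S\ge k)\;h^{-2}\omega_1(\Delta/h)/q(Z)
\]
has mean $P(T_k\le\tau)/\gamma_{k-1}(x)+O(h)$. It is bounded by $Ch^{-2}$ and has second moment at most $Ch^{-3}$. By \eqref{eq:bern}, its sample mean has error $O(h)$. Since $P(T_k\le\tau)\ge1/L$, the ratio of the sample means at $x_0$ and $x$ estimates $\gamma_{k-1}(x)$ within $Ch$. We thus estimate $M_1$ and $M_2$ within $Ch$.

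In the same way, for $t\le\tau$ the sample mean of
\[
h^{-2}\,\ind(X=x_0,\ D=0,\ t\le A\le t+h,\ \Delta\le h,\ S\ge k)/q(Z)
\]
estimates $P(T_k\le t)$ within $Ch$.

\medskip
\noindent\textbf{Step 2: the remaining targets and their weights.}
Let $F_{kl}(u,v)=P(T_k\le u,\,T_l\le v)$, with $T_{K+1}=\infty$. Then
\begin{equation}\label{eq:QF}
Q_{rs}=F_{rs}-F_{r+1,s}-F_{r,s+1}+F_{r+1,s+1}.
\end{equation}
For $u<v$, each $F_{kl}(u,v)$ is a constant or a marginal probability, unless $1\le k<l\le K$. Fix a net point $(u,v)$ and $2\le s\le K$. For $0\le r<s$ and $1\le k<s$, put
\[
R_r(a)=P\{Y(a)=r,\ T_s\le v\},\qquad J_k(a)=P(T_k>a,\ T_s\le v)=\sum_{r<k}R_r(a).
\]
As $F_{ks}(u,v)=P(T_s\le v)-J_k(u)$, it remains to estimate $J_k(u)$.

Fix $x$, suppress it from the notation, and write $\Phi=\Phi^x_\delta(a)$. For $a<v$, define
\[
U(a,\delta)=\int_0^{v-a}\ind(T_s\le\Phi+z)\,dz=(v-a+\Phi-T_s)_+-(\Phi-T_s)_+ .
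\]
This function is Lipschitz with constant at most $C$. With $\rho=\gamma_{Y(a)}/\gamma_{Y(\Phi)}$, we have almost everywhere
\begin{align}
\partial_\delta U&=\gamma_{Y(\Phi)}^{-1}\,\ind(\Phi<T_s\le v+\Phi-a),\label{eq:Ud}\\
\partial_aU&=(\rho-1)\,\ind(T_s\le v+\Phi-a)-\rho\,\ind(T_s\le\Phi).\label{eq:Ua}
\end{align}

Let $j_1$ and $j_2$ be the largest indices with $h_{j_1}\ge h^{5/8}$ and $h_{j_2}\ge h$. Put $\phi_j(a)=\psi_j(u-a)$. Define episode lengths $\ell_j$ and weights $w_j$ by
\begin{align*}
\ell_j&=h\,h_j^{-1/2},& w_j(a,\delta)&=\phi_j(a)\,\ell_j^{-2}\omega_1(\delta/\ell_j),&& 0\le j\le j_1,\\
\ell_j&=h_0(h/h_j)^{3/2},& w_j(a,\delta)&=-\phi_j'(a)\,\ell_j^{-1}\omega_0(\delta/\ell_j),&& j_1<j\le j_2 .
\end{align*}
For large $n$, we have $\ell_j\le h_j$ in the first range and $8Lh_j<\ell_j\le h_0$ in the second. Put
\[
\Lambda_j=\iint w_j\,U\,da\,d\delta,\qquad I=[u-2h_j,\,u+2h_j],\qquad I'=[u-2h_j,\,u+2h_j+L\ell_j].
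\]
Then $I'\subset(0,v)$. For $a\in I$ and $\delta\le\ell_j$, we have $\Phi\in I'$ and $\Phi-a\le L\ell_j$.

\medskip
\noindent\textbf{Step 3: the bias at each scale.}

\begin{lemma}[Short episodes]\label{l:short}
For $0\le j\le j_1$,
\[
\Big|E\Lambda_j-\sum_{r<s}\gamma_r^{-1}(\psi_j*R_r)(u)\Big|\le C\{h_j\ell_j+(\ell_j/h_j)^{16}\}.
\]
\end{lemma}

\begin{proof}
Put $\theta(y)=\gamma_{Y(y)}^{-1}\ind(y<T_s\le v)$ and $\Lambda^\circ=\int\phi_j\theta$. The sum in the statement is $E\Lambda^\circ$. Clearly $|\Lambda^\circ|\le C$. Also $|\Lambda_j|\le C$, because $U$ is Lipschitz and $\int\omega_1=0$.

\emph{Case 1: $j\ge1$ and $I'$ contains no entry time.} Then $\theta$ is constant on $I$. By \eqref{eq:Ud}, $U(a,\delta)-U(a,0)$ does not depend on $a\in I$. Since $\int\phi_j=\int\omega_1=0$, we get $\Lambda_j=\Lambda^\circ=0$.

\emph{Case 2: $T_s\notin(v,v+L\ell_j]$ and any two entry times in $I'$ are more than $L\ell_j$ apart.} Then $\partial_\delta U=\theta(\Phi)$. On $I'$, write
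\[
\theta(y)=c_0+\sum_{k:\,T_k\in I'}c_k\ind(y\ge T_k),\qquad |c_k|\le C.
\]
An episode that starts at $a\in I$ and reaches $T_k$ within time $\ell_j$ crosses no other entry time on the way. Hence $\Phi\ge T_k$ if and only if $a\ge T_k-\delta/\gamma_{k-1}$. The function $G(\delta)=\int\phi_j(a)U(a,\delta)\,da$ therefore satisfies
\[
G'(\delta)=c_0\int\phi_j+\sum_{k:\,T_k\in I'}c_k\int_{T_k-\delta/\gamma_{k-1}}^\infty\phi_j(a)\,da,\qquad 0\le\delta\le\ell_j .
\]
Thus $G'(0)=\Lambda^\circ$ and $|G^{(17)}|\le Ch_j^{-16}$. Taylor's formula and the moments of $\omega_1$ give
\[
\Lambda_j=\ell_j^{-1}\int_0^1\omega_1(z)G(\ell_jz)\,dz=\Lambda^\circ+O\{(\ell_j/h_j)^{16}\}.
\]

Suppose that neither case holds and $j\ge1$. Then one entry time lies in $I'$, which has length at most $Ch_j$, and a different entry time lies within $L\ell_j$ of it or of $v$. The bivariate density bound gives this event probability at most $Ch_j\ell_j$. For $j=0$, Case 2 fails with probability at most $C\ell_0$, which has the same order because $h_0$ is fixed.
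\end{proof}

\begin{lemma}[Long episodes]\label{l:long}
For $j_1<j\le j_2$,
\[
\Big|E\Lambda_j-\sum_{1\le k<s}\Big(\frac{\gamma_{k-1}}{\gamma_k}-1\Big)(\psi_j*J_k)(u)\Big|\le C\{h_j\ell_j+(h_j/\ell_j)^{16}\}.
\]
\end{lemma}

\begin{proof}
Put $\omega=\ell_j^{-1}\omega_0(\cdot/\ell_j)$ and $G(a)=\int\omega(\delta)\,\partial_aU(a,\delta)\,d\delta$. Integration by parts gives $\Lambda_j=\int\phi_jG$. The sum in the statement is the expectation of
\[
\Lambda^\circ=\ind(T_s\le v)\sum_{1\le k<s}\Big(\frac{\gamma_{k-1}}{\gamma_k}-1\Big)\int\phi_j(a)\,\ind(a<T_k)\,da .
\]
Both $\Lambda_j$ and $\Lambda^\circ$ are bounded by $C$. Since $\int\phi_j=0$, only entry times in $I$ contribute to $\Lambda^\circ$.

\emph{Case 1: $I'$ contains exactly one entry time $T_k$, this time lies in $I$, and $T_s\notin(v,v+L\ell_j]$.} On the support of $\omega$ we have $\Phi-a\ge\ell_j/(2L)>4h_j$, so $Y(\Phi)=k$ for all $a\in I$. If $k<s$, then \eqref{eq:Ua} gives
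\[
\partial_aU=(\gamma_{k-1}/\gamma_k-1)\,\ind(a<T_k)\,\ind(T_s\le v).
\]
If $k\ge s$, it gives $\partial_aU=-1$. In both situations $\Lambda_j=\Lambda^\circ$.

\emph{Case 2: no entry time lies in $I$ or in $I'\cap(I+T_s-v)$.} Then $\Lambda^\circ=0$. Let $\Gamma(y)=\int_0^y\gamma_{Y(z)}\,dz$. The substitution $y=\Phi$ in \eqref{eq:Ua} gives
\[
G(a)=\int\omega\{\Gamma(y)-\Gamma(a)\}\Big[(\gamma_{Y(a)}-\gamma_{Y(y)})\,\ind(y\ge a+T_s-v)-\gamma_{Y(a)}\,\ind(y\ge T_s)\Big]dy .
\]
For $a\in I$, the factor $\gamma_{Y(a)}$ is constant and $\Gamma(a)$ is affine. The integrand vanishes unless $y$ is in the interior of $I'$. Wherever the moving limit $y=a+T_s-v$ lies in $I'$, the function $\gamma_{Y(y)}$ is locally constant and $\Gamma(y)$ is locally affine. Hence $G$ is smooth on $I$, and Leibniz's rule applies.

The $16$th derivative of $G$ is an integral involving $\omega^{(16)}$ over a set of length at most $C\ell_j$, plus boundary terms involving $\omega^{(15)}$. Thus $|G^{(16)}|\le C\ell_j^{-16}$ on $I$. The vanishing moments of $\phi_j$ give $|\Lambda_j|\le C(h_j/\ell_j)^{16}$.

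If neither case holds, at least one of the following occurs:
\begin{itemize}
\item one entry time lies in $I$ and a different one lies in $I'\cup(v,v+L\ell_j]$;
\item $T_k\in I'$ and $T_k-T_s+v\in I$ for some $k$, where $k\ne s$ because $v\notin I$.
\end{itemize}
Each confines a pair of entry times to a set of area at most $Ch_j\ell_j$. The bivariate density bound completes the proof.
\end{proof}

\medskip
\noindent\textbf{Step 4: summation over scales.}
The bias bounds form geometric series. In the first range,
\[
\sum_{j\le j_1} h_j\ell_j=h\sum_{j\le j_1} h_j^{1/2}\le Ch,\qquad
\sum_{j\le j_1}(\ell_j/h_j)^{16}\le C\,(h\cdot h^{-15/16})^{16}=Ch .
\]
In the second,
\[
\sum_{j_1<j\le j_2} h_j\ell_j=h_0h\sum_{j_1<j\le j_2}(h/h_j)^{1/2}\le Ch,\qquad
\sum_{j_1<j\le j_2}(h_j/\ell_j)^{16}\le C\,(h^{25/16-3/2})^{16}=Ch .
\]
An unbiased estimator of $E\Lambda_j$ is
\[
\widehat\Lambda_j=\frac1n\sum_{i=1}^n\ind(X_i=x,\ 0<D_i\le v-A_i,\ S_i\ge s)\,\frac{w_j(A_i,\Delta_i)}{q(Z_i)} .
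\]
It uses only subjects inspected by age $v+h_0<\tau'$. In both ranges $\|w_j\|_\infty\le Ch^{-2}$. Moreover, $\|w_j\|_2^2$ is at most $Ch_j^{-1}\ell_j^{-3}$ in the first range and $Ch_j^{-3}\ell_j^{-1}$ in the second. Thus $\|w_j\|_2^2\le Ch^{-3}e_j^2$, where $e_j=h_j^{1/4}$ in the first range and $e_j=(h/h_j)^{3/4}$ in the second. By \eqref{eq:bern},
\[
|\widehat\Lambda_j-E\Lambda_j|\le C(he_j+h^3).
\]
Since $\sum_je_j\le C$ and $j_2\le C\log n$, these errors sum to at most $Ch$.

Consequently, for every $x\in\cX$,
\begin{align*}
\sum_{j\le j_1}\widehat\Lambda_j&=\sum_{r<s}\gamma_r(x)^{-1}(\kappa_{j_1}*R_r)(u)+O(h),\\
\sum_{j_1<j\le j_2}\widehat\Lambda_j&=\sum_{1\le k<s}\Big(\frac{\gamma_{k-1}(x)}{\gamma_k(x)}-1\Big)\{(\kappa_{j_2}-\kappa_{j_1})*J_k\}(u)+O(h).
\end{align*}
The unknowns in these two linear systems are bounded, and the coefficient matrices consist of columns of $M_1$ and $M_2$. By Step 1 and \eqref{eq:ls}, least squares recovers every unknown within $Ch$. Using $J_k=\sum_{r<k}R_r$ and adding the two parts, we estimate $(\kappa_{j_2}*J_k)(u)$ within $Ch$. Finally, $J_k$ is $L$-Lipschitz and $h_{j_2}<2h$, so this quantity is within $Ch$ of $J_k(u)$. Together with \eqref{eq:QF}, this proves part (a). \qed

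\subsection{Proof of Theorem~\ref{t:upper}(b)}

If $S<K$, then $A+\Delta/L+D\le T\le\tau$, and hence $q(Z)\ge q_0$. Integrating \eqref{eq:integral} over $a$ at $d=0$ shows that
\[
E\{\ind(X=x,\ D=0,\ S=r)/q(Z)\}=\gamma_r(x)\int y\,p_r(y)\,dy,\qquad r<K.
\]
Ratios of the corresponding sample means estimate $M_0$ within $C(\log n/n)^{1/2}$.

Fix $x$ and $s<K$, and write $N=N_s^x$. For a smooth function $\phi$ with compact support in $\{0<u<v\}$, put $\dot\phi=\partial_u\phi+\partial_v\phi$. Multiply \eqref{eq:integral} by $\dot\phi(a,a+d)$, integrate over $(a,d)$, and integrate by parts in $a$. This gives
\begin{equation}\label{eq:unbiased}
\iint\phi N=E\{\ind(X=x,\ S=s)\,\dot\phi(A,A+D)/q(Z)\}.
\end{equation}
The variable on the right is bounded by $C\|\dot\phi\|_\infty$ and has second moment at most $C\|\dot\phi\|_2^2$.

We estimate $N$ by tensor-product thresholding \citep[cf.][]{neumann}. Let $\cD'=\cD\cup\{(u/2,u):(u,v)\in\cD\}$. Take $h_0$ so small that closed squares of half-side $2h_0$ centered in $\cD'$ lie in $\{0<u<v\}$. Since $N$ is Lipschitz, it suffices to work on an $n^{-1}$-net of $\cD'$. At a net point $(u,v)$, put
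\[
\phi_{jk}=\psi_j(u-\cdot)\otimes\psi_k(v-\cdot),\qquad N_{jk}=\iint\phi_{jk}N .
\]
For $j\ge1$, the vanishing moments make $\psi_j$ the $m$th derivative of a function supported in $[-2h_j,2h_j]$ with $L^1$ norm at most $C2^{-mj}$. Integration by parts gives $|N_{jk}|\le C2^{-m(j+k)}$. By continuity, $N(u,v)=\sum_{j,k}N_{jk}$.

For $2^{j+k}\le n/\log n$, let $\widehat N_{jk}$ be the sample mean given by \eqref{eq:unbiased}. We have
\[
\|\dot\phi_{jk}\|_2\le C2^{\max(j,k)+(j+k)/2},\qquad \|\dot\phi_{jk}\|_\infty\le C2^{\max(j,k)+j+k}.
\]
By \eqref{eq:bern}, there is a constant $C_0$, not depending on $m$, such that with probability at least $1-C/n$ all these sample means satisfy
\[
|\widehat N_{jk}-N_{jk}|\le\lambda_{jk}:=C_0\,2^{\max(j,k)+(j+k)/2}(\log n/n)^{1/2}.
\]
Define $\widehat N(u,v)=\sum\widehat N_{jk}\ind(|\widehat N_{jk}|>2\lambda_{jk})$, summing over $2^{j+k}\le n/\log n$. On the event above, each term has error at most $3\min(|N_{jk}|,\lambda_{jk})$. The omitted indices contribute at most $C(\log n)^2/n$.

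Define $j_*$ by $2^{j_*}=(n/\log n)^{1/(2m+3)}$. By symmetry of the bounds, consider $k\le j$. Use $\lambda_{jk}$ when $j\le j_*-k/2$, and use $|N_{jk}|$ otherwise. The total is at most
\[
C(\log n/n)^{1/2}\,2^{3j_*/2}\sum_k2^{-k/4}+C\,2^{-mj_*}\sum_k2^{-mk/2}\le C\,2^{-mj_*}.
\]
This is the asserted rate. Since $(N_s^x)_{x\in\cX}=M_0\,(Q_{rs})_{r<K}$, inequality \eqref{eq:ls} transfers it to $Q_{rs}$ for $r,s<K$. The remaining entries follow from $Q_{Ks}=0$ for $s<K$ and from
\[
p_r(u)=N_r^{x_0}(u/2,u),\qquad Q_{rK}=p_r(u)-\sum_{s<K}Q_{rs}\quad(r<K),\qquad Q_{KK}=1-\sum_{r<K}p_r(u).
\]
This proves part (b). \qed

\section{Optimality of the rates}\label{a:lower}

\subsection{A family of progressive models}

Fix an interior point $(u_*,v_*)$ of $\cD$ and put $t_*=v_*-u_*$. Choose $\eta>0$ such that
\[
5\eta<\min(u_*,t_*),\qquad v_*+(2K+8)\eta<\tau,\qquad I\times\{v_*\}\subset\cD,
\]
where now $I=[u_*-\eta,u_*+\eta]$. Let $W_k=T_k-T_{k-1}$. Under $P_0$, let the $W_k$ be independent with smooth densities $f_k$, positive in the interiors of their supports. The supports are $[u_*-4\eta,u_*+4\eta]$ for $k=1$, $[t_*-4\eta,t_*+4\eta]$ for $k=2$, and $[\eta,2\eta]$ for $k\ge3$. Choose $f_1$ so that $P_0(W_1>u_*+\eta)\ge1/2$.

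Let $\chi$ equal one on $[t_*-\eta,t_*+\eta]$ and vanish outside $[t_*-2\eta,t_*+2\eta]$. We take it in the Gevrey class of order two, so that $|\chi^{(k)}|\le C^{k+1}(k!)^2$ for all $k$. For a smooth function $\zeta$ supported in $I$, let $P_\zeta$ have density
\[
\{f_1(w_1)f_2(w_2)+\zeta(w_1)\chi'(w_2)\}\prod_{k\ge3}f_k(w_k).
\]
This is a probability density when $\|\zeta\|_\infty$ is small.

Suppose that the derivatives of $\zeta$ up to order $m-1$ are bounded by one. Then the density of $(T_1,\ldots,T_K)$ has uniformly bounded derivatives of order up to $m-1$ in each variable. Also, every sojourn time is at least $\eta$, and $T\le\tau$. By \eqref{eq:QF}, the model belongs to $\cP_m(L)\cap\cP_{\rm w}(L)$ when $L$ is large enough.

The law of $W_1$ does not depend on $\zeta$, so $p_0$ is unchanged and is at least $1/2$ on $I$. We have
\[
Q_{01}(u,v)=P(u<T_1\le v)-P(T_1>u,\ T_2\le v),
\]
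and $\chi(v_*-w)=1$ for $w\in I$. Therefore
\begin{equation}\label{eq:sep}
Q_{01}^{\zeta}(u,v_*)-Q^0_{01}(u,v_*)=-\int_u^\infty\zeta(w)\,dw,\qquad u\in I.
\end{equation}

For a history $H$, let $x_H(t)$ be its level at age $t$, held constant after the inspection. Put
\[
\Theta_r(t)=\int_0^t\frac{dz}{\gamma_r(x_H(z))},\qquad \varrho=\Theta_1\circ\Theta_0^{-1}.
\]
The function $\varrho$ is continuous and piecewise linear, with slopes in $[L^{-2},L^2]$. It has at most one kink for each change of level.

\begin{lemma}\label{l:kl}
Let $E_i(y)=\int\zeta(w)\,\chi^{(i)}(y-\varrho(w))\,dw$ for $i=0,1$. Given $H$, the Kullback--Leibler divergence of the law of $S$ under $P_\zeta$ from its law under $P_0$ is at most $C(\|E_0\|_\infty^2+\|E_1\|_\infty^2)$, where $C$ does not depend on $H$.
\end{lemma}

\begin{proof}
Let $z$ be the value of $\Theta_1$ at the inspection time, and put $V=\varrho(W_1)+W_2$. Then $S=0$ if $\varrho(W_1)>z$, and $S=1$ if $\varrho(W_1)\le z<V$. If $V\le z$, then $S$ is a function of $(V,W_3,\ldots,W_K)$. Under both models, $(W_3,\ldots,W_K)$ has the same law and is independent of $(W_1,W_2)$.

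The perturbation leaves $P(S=0)$ unchanged. It changes $P(V\le y)$ by $E_0(y)$ and the density of $V$ by $E_1(y)$. Let $f_V$ be that density under $P_0$. By data processing and the $\chi^2$ bound, the divergence is at most
\[
\frac{E_0(z)^2}{P_0\{\varrho(W_1)\le z<V\}}+\int_0^z\frac{E_1(y)^2}{f_V(y)}\,dy,
\]
with the convention $0/0=0$.

If $E_i(y)\ne0$, some $w\in I$ satisfies $|y-\varrho(w)-t_*|\le2\eta$. For every $w'$ within $\eta/L^2$ of $w$, we then have $|w'-u_*|\le2\eta$ and $|y-\varrho(w')-t_*|\le3\eta$. Integrating over these $w'$ gives $f_V(y)\ge c$ and $P_0\{\varrho(W_1)\le y<V\}\ge c$. All such $y$ lie in an interval of length at most $(2L^2+4)\eta$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

\textbf{Part (a).} Put $h=(\log n/n)^{1/(2m+3)}$. Choose $N\asymp1/h$ disjoint intervals $(u_j-h,u_j+h)\subset I$, and a function $b\in C_c^\infty(-1,1)$ with $b'(0)=1$. For a small constant $\varepsilon>0$, let
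\[
\zeta_j(w)=\varepsilon h^{m-1}\,b''\{(w-u_j)/h\}.
\]
The models $P_0,P_{\zeta_1},\ldots,P_{\zeta_N}$ belong to $\cP$. By \eqref{eq:sep}, $\zeta_j$ changes $Q_{01}(u_i,v_*)$ by $\varepsilon h^m\ind(i=j)$. Any two of these models are therefore separated by at least $\varepsilon h^m$.

The function $w\mapsto\chi^{(i)}(y-\varrho(w))$ is Lipschitz, uniformly in $y$ and $H$. As $\int b''=0$, the perturbation $\zeta_j$ has $\|E_i\|_\infty\le C\varepsilon h^{m+1}$. If $\varrho$ has no kink in $(u_j-h,u_j+h)$, two integrations by parts improve this to $C\varepsilon h^{m+2}$. For each history, at most $\nu$ of the intervals contain a kink. Condition on the histories and apply Lemma~\ref{l:kl}. The divergence of the full sample from its law under $P_0$, averaged over $j$, is at most
\[
Cn\varepsilon^2\Big(\frac{\nu}{N}\,h^{2m+2}+h^{2m+4}\Big)\le C(\nu+1)\,\varepsilon^2\log n .
\]
This is less than $(\log N)/10$ when $\varepsilon$ is small.

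We now use Theorem 2.5 of \citet{tsybakov}. It states that if $N+1\ge3$ parameters are pairwise at least $2\Delta_n$ apart, and the average divergence of $N$ of their laws from the remaining one is at most $\alpha\log N$ with $\alpha<1/8$, then every estimator has error at least $\Delta_n$ under one of them, with probability bounded below by a positive constant depending only on $\alpha$. Taking $2\Delta_n=\varepsilon h^m$ proves (a).

\medskip
\noindent\textbf{Part (b).} Now $\varrho$ is linear. Let $b_0$ be a Gevrey function of order two, supported in $I$, with $b_0(u_*)=1$. Put
\[
\zeta(w)=\varepsilon h^{m-1}b_0(w)\sin\{(w-u_*)/h\}.
\]
For small $\varepsilon$ and $h\le1$, we have $P_\zeta\in\cP$. Integration by parts gives $\int_{u_*}^\infty\zeta=\varepsilon h^m\{1+O(h)\}$.

For $i=0,1$, the $k$th derivative of $w\mapsto b_0(w)\chi^{(i)}(y-\varrho(w))$ is at most $C_1^{k+1}(k!)^2$, uniformly in $y$ and $H$. Integrating by parts $k$ times gives $\|E_i\|_\infty\le C(C_1hk^2)^k$. Take $k=\lceil\log n\rceil$ and $h=1/(eC_1k^2)$, so that $\|E_i\|_\infty\le C/n$. By Lemma~\ref{l:kl}, the divergence between the two laws of the full sample is at most $C/n$. Their total variation distance therefore tends to zero, while by \eqref{eq:sep} their values of $Q_{01}(u_*,v_*)$ differ by at least $c(\log n)^{-2m}$. Le Cam's two-point bound proves (b).

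In both constructions, $p_0$ is the same under all the models and lies in $[1/2,1]$ on $I$. The bounds therefore also hold for the TP $Q_{01}(u,v)/p_0(u)$ on $I\times\{v_*\}$. \qed

\end{document}
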